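\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Vf}{V_{\mathrm{full}}}
\newcommand{\Vb}{V_{\mathrm{bandit}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Bandits with Arbitrary Costs: $T/\sqrt{\log T}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switching costs make the adversarial bandit problem harder than its full-information counterpart. We determine how much harder it can become when the switching cost is replaced by an \emph{arbitrary} known cost, or constraint, on the player's whole action sequence. If a $T$-round game with $k$ actions and $K$ benchmark sequences has minimax regret $\eps T$ under full information, then its minimax regret under bandit feedback is at most $T\sqrt{k\log K/\log(1/\eps)}$, and in some games it is this large. Both statements hold up to powers of $\log\log(1/\eps)$.

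The consequences are already visible with two actions. Against the best fixed action, every game that is learnable with full information is learnable with bandit feedback, but regret $\Theta(\sqrt T)$ can turn into $T/(\log T)^{1/2+o(1)}$. Against a benchmark of at most $T$ known sequences, regret $O(\sqrt{T\log T})$ can turn into $\Omega(T)$. The upper bound is a black-box reduction that steers a full-information player with artificial losses. The lower bound combines the multi-scale random walk of Dekel, Ding, Koren and Peres with a new fact about expert advice: optimal regret needs order $\sqrt T$ switches in expectation, but only order $\log T$ switches in the median.
\end{abstract}

\section{Introduction}

In adversarial online learning, a player repeatedly picks one of $k$ actions and suffers a loss that an adversary fixed in advance. With \emph{full information} the player then sees the losses of all actions, and with \emph{bandit feedback} it sees only its own. If the player may act freely and $k$ is small, the distinction matters little: against any $K$ reference strategies, regret $O(\sqrt{T\log K})$ is attainable in the first case and $O(\sqrt{kT\log K})$ in the second \citep{Auer02}. \citet{DDKP14} discovered that this changes when the player is charged for its behavior. A unit cost per switch leaves the full-information rate at $\sqrt T$ \citep{KV05,GVW10} and raises the bandit rate to $\widetilde\Theta(T^{2/3})$.

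A switching cost is one of many possible restrictions. Consider a store that chooses between two prices. It may have a yearly budget of price changes, a fee that grows with the time since the last change, or a rule that the price must stay fixed throughout some of the days. Suppose that a store that knew the demand at both prices could honor these restrictions and still have small regret. Can a store that sees only its own sales do the same? If so, how much slower must it be?

To state the question in general, we define a \emph{game} by a horizon $T$, an action set $[k]$, a \emph{cost function} $c:[k]^T\to[0,\infty]$, and a \emph{benchmark} $\Pi\subseteq[k]^T$ of $K\ge2$ action sequences. The player knows all of these. An oblivious adversary fixes loss functions $\ell_1,\dots,\ell_T:[k]\to[0,1]$, and a randomized player chooses actions $X_{1:T}$. Its regret is
\[
R~=~\sum_{t=1}^T\ell_t(X_t)+c(X_{1:T})-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi_t)~.
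\]
The \emph{fixed-action benchmark} consists of the $k$ constant sequences. A cost with values in $\{0,\infty\}$ is a \emph{constraint}. The benchmark is not charged, and in all of our examples it has zero cost anyway. We write $\Vf$ and $\Vb$ for the minimax expected regret under the two kinds of feedback.

Particular costs are now well understood. For unit switching costs, mini-batching gives $\Vb=O(T^{2/3})$ at constant $k$ \citep{ADT12}, and \citet{Gan26} showed that the exact order is $(T/\log T)^{2/3}$. \citet{CCCEFK26} classified all feedback graphs under switching costs. A hard budget of about $\sqrt T$ switches widens the gap to $\sqrt T$ against $T^{3/4}$, up to logarithms \citep{AT18}. These gaps are polynomial.

Larger gaps are known under other conditions. \citet{FKT14} consider stateful reference policies whose current actions are hidden from a bandit player, and prove bandit regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. \citet{AFKKST26} show that a full-information player can have regret $\widetilde O(\sqrt T)$ while using only $\mathrm{polylog}(k,T)$ distinct actions. It follows at once that a constraint can force linear bandit regret in a game that is easy with full information, provided that $k$ is a large enough power of $\log T$. With a bounded number of actions and a visible benchmark, we know of no earlier gap beyond a polynomial one.

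We also know of no earlier upper bound on $\Vb$ in terms of $\Vf$ for general costs. The usual reduction inserts exploratory actions and feeds loss estimates to a full-information player, and both steps fail here. The exploratory actions may be forbidden. The estimates depend on the player's random bits, whereas its guarantee covers only losses fixed in advance.

\subsection{Our Results}

Our first result applies to every cost function.

\begin{theorem}\label{thm:upper}
If a game satisfies $\Vf\le e^{-L}T$, where $3\le L\le\ln T$, then
\[
\Vb~\le~7\,T\sqrt{\frac{k\,\ln K\,\ln L}{L}}~.
\]
\end{theorem}

Thus an average regret of $\eps$ under full information guarantees about the average regret of a cost-free bandit game with only $\ln(1/\eps)$ rounds. Our second result shows that it guarantees nothing better.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. For all integers $k\ge2$ and $d\ge1$, all $L\ge kd$, and all $T\ge C_0\,dk^4e^{2L}$, there is a game with $k$ actions and $K=k^d$ such that
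\[
\Vf\le e^{-L}T
\qquad\text{and}\qquad
\Vb~\ge~\frac{c_0\,T}{\ln^{3/2}(L/d)}\sqrt{\frac{kd}{L\ln k}}~.
\]
Its cost is a constraint that every benchmark sequence obeys. For $d=1$ its benchmark is the fixed-action benchmark.
\end{theorem}

The two bounds differ by a factor $O(\ln^3L)$. The condition $kd\le L$ only excludes a range in which Theorem~\ref{thm:upper} is trivial. Two special cases deserve a separate statement.

\begin{corollary}\label{cor:main}
Let $k=2$, and let $C$ be a sufficiently large absolute constant.
\begin{enumerate}
\item[(i)] Among games with the fixed-action benchmark and $\Vf\le C\sqrt T$, the supremum of $\Vb$ is $T/(\ln T)^{1/2+o(1)}$.
\item[(ii)] There are games with $K\le T$, $\Vf=O(\sqrt{T\ln T})$ and $\Vb=\Omega(T)$.
\end{enumerate}
\end{corollary}

So bandit feedback can make an easy two-action problem unlearnable. By Theorem~\ref{thm:upper} this requires $\ln K=\Omega(\ln T/\ln\ln T)$, so the size of the benchmark in (ii) is close to the smallest possible. For bounded $k$ and $K$, learnability never depends on which of the two feedback models is used, and we characterize it by a property that does not mention losses.

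The full-information player behind Theorem~\ref{thm:lower} is a mixture of a \emph{lazy} player, which almost never switches, and an \emph{agile} one. Whenever the lazy player falls behind, the agile player beats the benchmark by enough to cover the deficit. This is a guarantee in expectation. We also give a simpler game, with a weaker power of the logarithm in the analogue of (i), in which the full-information guarantee holds with high probability.

We prove Theorem~\ref{thm:upper} in Sec.~\ref{sec:reduction}. Sec.~\ref{sec:game} defines the game of Theorem~\ref{thm:lower}, Sec.~\ref{sec:full} solves it under full information, and Sec.~\ref{sec:analysis} proves the bandit lower bound. Sec.~\ref{sec:extensions} contains the further results.

\section{Constructing the Bandit Player}\label{sec:reduction}

We never show the true losses to the full-information player. We use it only to produce cheap action sequences that follow our instructions.

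Fix $1\le n\le T$ and let $b=\lfloor T/n\rfloor$. Divide the first $nb$ rounds into consecutive blocks $I_1,\dots,I_n$ of length $b$, which leaves fewer than $n$ rounds over. A \emph{plan} is a list $\pi^1,\dots,\pi^n\in\Pi$. A \emph{controller} is a randomized algorithm that is told $\pi^j$ at the start of block $j$, receives no other input, and outputs actions $X_{1:T}$. Let $D_j$ be the number of rounds $t\in I_j$ with $X_t\ne\pi^j_t$.

\begin{definition}[steerable]
A game is $(n,\delta)$-steerable if some controller satisfies $\E[c(X_{1:T})]\le\delta T$ and $\E[D_j]\le\delta b$ for all $j$, for every plan fixed in advance.
\end{definition}

\begin{lemma}\label{lem:steer}
Let $0<\lambda\le1/2$. If some full-information player has expected regret at most $\lambda^nb$ on every loss sequence, then the game is $(n,3\lambda)$-steerable.
\end{lemma}

\begin{proof}
The controller runs this player on the artificial losses
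\[
f_t(x)=\lambda^{n-j}\,\ind{x\ne\pi^j_t}\qquad(t\in I_j)~,
\]
with zero losses on the leftover rounds. Fix $j$ and replace all losses after block $j$ by zero. This does not change the distribution of $D_j$. On the modified sequence, the benchmark sequence $\pi^j$ has loss at most $b\sum_{i<j}\lambda^{n-i}\le2\lambda^{n-j+1}b$. The player's loss is at least $\lambda^{n-j}D_j$. Hence, on the modified sequence,
\[
\lambda^{n-j}\,\E[D_j]+\E[c(X_{1:T})]~\le~2\lambda^{n-j+1}b+\lambda^nb~\le~3\lambda^{n-j+1}b~.
\]
Since $c\ge0$, this gives $\E[D_j]\le3\lambda b$. For $j=n$ nothing was modified, so the same inequality bounds the controller's expected cost by $3\lambda b$.
\end{proof}

We choose the plan with EXP4 \citep{Auer02}. In each round of a bandit game with $k$ actions and $K$ experts, this algorithm draws an expert from a distribution determined by the earlier rounds and follows its advice. For losses in $[0,1]$ and advice fixed in advance, its expected regret over $n$ rounds against any expert is at most $\sqrt{2nk\ln K}$ \citep[Theorem~4.2]{BC12}. Each block is represented by one random round, a device familiar from \citet{AK04}. Fig.~\ref{fig:bandit} gives the resulting player.

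\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
For $j=1,\dots,n$:
\begin{enumerate}
\item Let EXP4, with expert set $\Pi$, draw $\pi^j$. Give $\pi^j$ to the controller and copy the controller's actions throughout $I_j$.
\item Draw $\tau_j$ uniformly from $I_j$. Update EXP4 with the advice $(\pi_{\tau_j})_{\pi\in\Pi}$, reporting $\ell_{\tau_j}(X_{\tau_j})$ as the loss of action $\pi^j_{\tau_j}$.
\end{enumerate}
Copy the controller on the leftover rounds.

\medskip
\emph{Safeguard.} If the controller's next action would give a prefix with no completion of cost at most $T$, stop following it and complete the current prefix at cost at most $T$.
\end{minipage}}
\caption{The bandit player obtained from a controller.}
\label{fig:bandit}
\end{figure}

\begin{lemma}\label{lem:bandit}
If a game is $(n,\delta)$-steerable with $\delta\le1$, then $\Vb\le T\sqrt{2k\ln K/n}+6n\delta T+n$.
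\end{lemma}

\begin{proof}
Since $\delta\le1$, some sequence has cost at most $T$. The safeguard is therefore well defined, and the player's loss plus cost never exceeds $2T$.

Fix the losses. The plan in the real run may depend on the controller's random bits, so we compare with an \emph{ideal run}. It uses the same randomness, has no safeguard, and reports the correct value $\ell_{\tau_j}(\pi^j_{\tau_j})$ to EXP4. In the ideal run the plan is independent of the controller's bits, so the steering guarantees apply. Moreover, $\pi^j$ and the actions in block $j$ are independent of $\tau_j$. Thus, in the ideal run,
\[
\Pr(X_{\tau_j}\ne\pi^j_{\tau_j})=\E[D_j]/b\le\delta
\qquad\text{and}\qquad
\Pr(c(X_{1:T})>T)\le\delta~.
\]
If none of these $n+1$ events occurs, the two runs coincide, by induction on the rounds. The expected loss plus cost of the real run therefore exceeds that of the ideal run by at most $2T(n+1)\delta\le4n\delta T$.

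For any $\pi\in\Pi$, the independence of $\pi^j$ and $\tau_j$ gives, in the ideal run,
\[
\E\sum_{j}\sum_{t\in I_j}\big(\ell_t(\pi^j_t)-\ell_t(\pi_t)\big)
=b\,\E\sum_j\big(\ell_{\tau_j}(\pi^j_{\tau_j})-\ell_{\tau_j}(\pi_{\tau_j})\big)
\le b\sqrt{2nk\ln K}~,
\]
where we applied the EXP4 bound conditionally on $\tau_{1:n}$. Deviations from the plan add at most $\delta T$ in expectation, the cost adds at most $\delta T$, and the leftover rounds add at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\lambda=L^{-2}$ and $n=\lfloor L/(4\ln L)\rfloor$. Suppose first that $n=0$. Then the claimed bound exceeds $2T$. The hypothesis, applied to zero losses, shows that some sequence has cost at most $T$, and playing it suffices.

Otherwise $L/(8\ln L)\le n\le L/4$. We have $\lambda^n\ge e^{-L/2}$ and $b\ge T/(2n)>e^{-L/2}T$, so $\lambda^nb>\Vf$. Lemmas~\ref{lem:steer} and~\ref{lem:bandit} give
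\[
\Vb\le4T\sqrt{\frac{k\ln K\ln L}{L}}+\frac{18nT}{L^2}+n~.
\]
Since $T\ge e^L\ge L^2$, the last two terms sum to at most $6T/L\le3T\sqrt{k\ln K\ln L/L}$.
\end{proof}

\section{Constructing the Hard Game}\label{sec:game}

Fix $k$, $d$ and $L\ge kd$, and set
\begin{equation}\label{eq:params}
\eps=e^{-L},\quad
\nu=k\Big(1+\frac Ld\Big),\quad
N=600\Big(1+\frac Ld\Big)\ln k,\quad
\alpha=\frac{\alpha_0}{\nu},\quad
m=\lceil\alpha^{-4}\rceil~.
\end{equation}
Here $\alpha_0\le10^{-3}$ is a positive absolute constant, chosen in Sec.~\ref{sec:regret}. Note that $k\le N$ and $\nu\le L(L+1)$. Until the proof of Theorem~\ref{thm:lower}, we assume that $2dm$ divides $T$.

\subsection{The Constraint}

Divide the rounds into $d$ equal \emph{segments}, each segment into two equal \emph{periods}, and each period into $m$ equal \emph{days}. The benchmark consists of the $k^d$ sequences that are constant on every segment. A \emph{switch in an interval} is a round $t$ such that $t-1$ and $t$ both lie in the interval and $X_t\ne X_{t-1}$. A period is \emph{quiet} if it contains at most $N$ switches. A day is \emph{busy} if it contains a switch. An action sequence has cost zero if
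\begin{enumerate}
\item[(C1)] at least a quarter of the $2d$ periods are quiet, and
\item[(C2)] at most an $\alpha$ fraction of the $2dm$ days are busy,
\end{enumerate}
and it has infinite cost otherwise. All benchmark sequences have cost zero.

In the setting of Corollary~\ref{cor:main}(i), rule (C1) says that one of the two halves of the game contains only $O(\log T)$ switches. The player may choose which half.

\subsection{The Loss Sequence}

We use the multi-scale random walk of \citet{DDKP14}, with one step per day. Let $\rho(j)$ be $j$ minus the largest power of two that divides $j$. The walk is defined by $W_0=0$ and $W_j=W_{\rho(j)}+\xi_j$ for $j\in[m]$, where the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables. Let $w=\lfloor\log_2m\rfloor+1$. Lemma~2 of that paper gives two properties:
\begin{itemize}
\item \emph{Depth:} each $W_j$ is a sum of at most $w$ of the variables $\xi_{1:m}$.
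\item \emph{Width:} for each $u\in[m]$, at most $w$ indices $j\in[m]$ satisfy $\rho(j)<u\le j$.
\end{itemize}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
Set $\sigma=1/(8w)$ and $\Delta=\frac{\sigma}{40}\sqrt{k/(wN)}$. Make the following draws independently.
\begin{enumerate}
\item For each segment $s$, let $\theta_s=\varnothing$ with probability $7/8$. Otherwise let $\theta_s=(P_s,\chi_s)$, with $P_s$ a uniform period of $s$ and $\chi_s$ a uniform action.
\item For each period, draw a walk $W_{1:m}$ and independent $\mathcal N(0,\sigma^2)$ variables $\gamma_j(x)$ for $j\in[m]$ and $x\in[k]$.
\end{enumerate}
In every round $t$ of day $j$ of a period $P$ in segment $s$, let
\[
\ell'_t(x)=\tfrac12+W_j+\gamma_j(x)-\Delta\,\ind{\theta_s=(P,x)}~,
\]
and let $\ell_t(x)$ be the point of $[0,1]$ nearest to $\ell'_t(x)$.
\end{minipage}}
\caption{The random losses used against a bandit player.}
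\label{fig:losses}
\end{figure}

The adversary, shown in Fig.~\ref{fig:losses}, plants a slightly better action in a few random periods. The walk hides this action in any period that the player keeps quiet. Running the walk over single rounds would lose powers of $\log T$, which would swamp the bound we want. We therefore run it over days and mask comparisons within a day by the additional noise $\gamma$. (Noisy loss differences are also added to the walk by \citet{CCCEFK26}.) A player could profit from this noise by switching early in a day. Rule (C2) limits that profit.

\section{The Full-Information Player}\label{sec:full}

Our aim in this section is the following bound.

\begin{proposition}\label{prop:full}
There is a constant $C_1$, depending only on $\alpha_0$, such that the game of Sec.~\ref{sec:game} has $\Vf\le\eps T/2$ whenever $T\ge C_1dk^4e^{2L}$.
\end{proposition}

\subsection{Stages and Epochs}

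For a partition $\cP$ of the rounds into intervals, define
\[
\Lambda(\cP)=\sum_{I\in\cP}\,\min_{x\in[k]}\sum_{t\in I}\ell_t(x)~.
\]
The lazy player of Fig.~\ref{fig:lazy} takes such a partition as input. It refines the intervals into \emph{stages} and the stages into \emph{epochs}. It needs to know that an interval has ended only after that interval's last round. The partition may depend on the losses, but not on any random bits.

Within a stage, the player runs weighted majority \citep{LW94} on the excess losses of the epochs, and samples as in the Shrinking Dartboard algorithm \citep{GVW10}. A stage is complete when every action has fallen far behind the epoch-by-epoch optimum. An agile player has then earned a large surplus, which pays for a stage at twice the scale. The principle of spending past gains as a budget that can double only logarithmically often appears in \citet{AFKKST26}, where it limits the number of distinct experts. Here the surplus of one player pays for the regret of another, and this lets us limit the number of switches.

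\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} a partition $\cP$ and parameters $q$, $A_0$.

Set $M=\lceil30\ln k/q^2\rceil$ and $A=A_0$. Each stage proceeds as follows.
\begin{enumerate}
\item Set $h=qA/\ln k$, $\eta=q/(2h)$, and $Y(x)=0$ for all $x$. An action is \emph{alive} while $Y(x)<Mh$. Its weight $v(x)$ is $e^{-\eta Y(x)}$ if it is alive and $0$ otherwise. Draw $X$ uniformly from $[k]$.
\item Begin an epoch and play $X$ throughout it. Let $y(x)$ be the loss of $x$ since the epoch began, minus the smallest such loss among all $k$ actions. End the epoch as soon as $y(x)\ge h$ for some alive $x$, or the current interval of $\cP$ ends.
\item Add $y$ to $Y$. Let $v$ and $v'$ be the weights before and after this update.
\item If no action is alive, end the stage as \emph{complete} and double $A$. Otherwise, if the interval of $\cP$ has ended, end the stage as \emph{incomplete} and replace $A$ by $\max\{A/2,A_0\}$.
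\item If the stage continues, keep $X$ with probability $v'(X)/v(X)$, and otherwise draw a new $X$ with probabilities proportional to $v'$. Go to step 2.
\end{enumerate}
\end{minipage}}
\caption{The lazy player.}
\label{fig:lazy}
\end{figure}

Once the losses are fixed, the stages, epochs and weights are deterministic.

\begin{lemma}\label{lem:lazy}
Let $\cP$ consist of $p$ intervals of length at most $H$, let $0<q\le1/2$, and let $(\ln k)/q\le A_0\le H$. Let $J$ be the number of stages and $\cE$ the partition into epochs. Then:
\begin{enumerate}
\item[(a)] $J\le2p+\log_2(H/A_0)$, and each stage has at most $31k\ln k/q^2$ epochs.
\item[(b)] The number of draws of $X$ is a sum of independent Bernoulli variables, and its mean is at most $17J\ln k/q$.
\item[(c)] The expected total loss $F$ of the lazy player satisfies
\[
(1-q)F+q\,\Lambda(\cE)+JA_0~\le~\Lambda(\cP)+5pA_0~.
\]
\end{enumerate}
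\end{lemma}

\begin{proof}
We have $1\le h\le A$ and $M\le31\ln k/q^2$. Each $y(x)$ is nonnegative and grows by at most one per round. So at the end of an epoch, $y(x)\le2h$ for every $x$ that was alive at its start. For a given stage, let $Y^*$ be the final value of $\min_xY(x)$, and let $Z_e$ be the total weight at the start of its $e$-th epoch.

(a) Every epoch of a stage except the last adds at least $h$ to $Y(x)$ for some alive $x$. This happens at most $M$ times for each action, and at most $M-1$ times for an action that is alive in the last epoch. So a stage has at most $kM$ epochs.

A complete stage has $30A/q\le Mh\le Y^*\le H$. Hence $A\le H$ at all times, even after a doubling. At most $p$ stages are incomplete, so $A$ is halved at most $p$ times and doubled at most $p+\log_2(H/A_0)$ times.

(b) We claim that, conditionally on which earlier epochs began with a draw, the action in epoch $e$ has law $v/Z_e$. This holds at the start of each stage. If it holds in epoch $e$, then the conditional probability of holding $x$ and keeping it is $v'(x)/Z_e$. So a draw occurs with conditional probability $1-Z_{e+1}/Z_e$, and the next action has law $v'/Z_{e+1}$ whether or not it occurs. This proves the claim and the independence of the draw indicators.

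We have $Z_1=k$, and the last epoch starts with total weight at least $e^{-\eta Mh}$. Since $1-z\le\ln(1/z)$, the expected number of draws in a stage is at most $1+\ln k+qM/2\le17\ln k/q$.

(c) Fix a stage, and let $\bar y_e$ be the expectation of $y(X)$ at the end of epoch $e$. For $0\le z\le2\eta h=q$ we have $e^{-z}\le1-(1-q/2)z$. Therefore
\[
Z'_e:=\sum_xv(x)e^{-\eta y(x)}~\le~Z_e\exp\big(-(1-q/2)\,\eta\,\bar y_e\big)~,
\]
and $Z_{e+1}\le Z'_e$. Some action that is alive at the start of the last epoch finishes with $Y(x)\le Y^*+2h$. Indeed, if the minimizer is alive then it qualifies. If it is not, then $Y^*\ge Mh$ and every alive action qualifies. So the last $Z'_e$ is at least $e^{-\eta(Y^*+2h)}$, and
\[
(1-q/2)\sum_e\bar y_e~\le~Y^*+2h+\frac{\ln k}{\eta}~\le~Y^*+4A~.
\]
Because $1-q\le(1-q/2)^2$, it follows that
\begin{equation}\label{eq:stage}
G:=(1-q)\sum_e\bar y_e-Y^*+A_0~\le~5A-\frac q2\,Y^*~.
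\end{equation}
In a complete stage $qY^*/2\ge15A$, so $G\le-10A$. In an incomplete stage $G\le5A$.

Consider the potential $10(A-A_0)$, which starts at zero and is never negative. It rises by $10A$ after a complete stage and falls by $5A$ after an incomplete stage with $A>A_0$. In both cases, $G$ plus the change in potential is at most zero. The remaining stages number at most $p$, leave the potential unchanged, and have $G\le5A_0$. So the sum of $G$ over all stages is at most $5pA_0$.

Finally, $F$ equals $\Lambda(\cE)$ plus the sum of all the $\bar y_e$. Using the best action in each stage gives loss $\Lambda(\cE)$ plus the sum of all the $Y^*$, and this is at most $\Lambda(\cP)$. Hence $(1-q)F+q\Lambda(\cE)+JA_0-\Lambda(\cP)$ is at most the sum of $G$ over the stages.
\end{proof}

The \emph{agile player} restarts Hedge at the beginning of every epoch. With a decreasing learning rate, Hedge has expected regret at most $2\sqrt{t\ln k}$ after $t$ rounds, for all $t$ \citep[Theorem~2.3]{CBL06}.

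\begin{corollary}\label{cor:mix}
Suppose in addition that $A_0\ge12\sqrt{kH}\ln k$. Then the expected total loss $F'$ of the agile player satisfies $(1-q)F+qF'\le\Lambda(\cP)+5pA_0$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:lazy}(a) and the Cauchy--Schwarz inequality, the regrets of Hedge over the epochs of one stage sum to at most $2\sqrt{31kH}\,(\ln k)/q\le A_0/q$. So $qF'\le q\Lambda(\cE)+JA_0$, and Lemma~\ref{lem:lazy}(c) applies.
\end{proof}

\subsection{Obeying the Constraint}

We use one lazy player for each of the two rules. We also need a standard tail bound. If $S$ is a sum of independent Bernoulli variables with $\E[S]\le\mu$, then $\E[e^S]\le e^{(e-1)\mu}$, and so
\begin{equation}\label{eq:tail}
\Pr(S>2\mu+z)\le e^{-z}\qquad(z\ge0)~.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $H=T/d$, $q=\alpha/8$, $A_1=\eps H/20$ and $A_2=A_1/(310k\ln k)$. Since $H\ge C_1k^4e^{2L}$ and $\nu\le L(L+1)$, a large enough $C_1$ ensures
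\[
H\ge A_1\ge A_2\ge12\sqrt{kH}\ln k\ge(\ln k)/q~.
\]
We simulate three players with independent randomness.
\begin{itemize}
\item The \emph{outer} lazy player has parameters $(1/2,A_1)$ and is given the partition $\cP$ into segments. It produces $J_1$ stages and the epochs $\cE_1$.
\item The \emph{inner} lazy player has parameters $(q,A_2)$ and is given the partition $\cE_1$. It produces $J_2$ stages.
\item The agile player runs on the epochs of the inner lazy player.
\end{itemize}
A single fair coin selects either the first or the second period of every segment. In the selected periods we copy the outer lazy player. Each day also has an independent coin that shows heads with probability $q$. In the other periods we copy the agile player on days with heads, and the inner lazy player on days with tails.

\emph{Regret.} Let $F_1$, $F_2$ and $F'$ be the expected losses of the three simulated players. By Lemma~\ref{lem:lazy}(a), $|\cE_1|\le124J_1k\ln k$. Corollary~\ref{cor:mix} then gives
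\[
(1-q)F_2+qF'~\le~\Lambda(\cE_1)+5|\cE_1|A_2~\le~\Lambda(\cE_1)+2J_1A_1~.
\]
By Lemma~\ref{lem:lazy}(c) for the outer player, our expected loss is
\[
\tfrac12F_1+\tfrac12\big((1-q)F_2+qF'\big)
\le\tfrac12F_1+\tfrac12\Lambda(\cE_1)+J_1A_1
\le\Lambda(\cP)+5dA_1~.
\]
Here $\Lambda(\cP)$ is the loss of the best benchmark sequence, and $5dA_1=\eps T/4$.

\emph{Rule (C1).} We have $J_1\le2d+\log_2(20/\eps)\le4(d+L)$. So the outer player makes at most $136(d+L)\ln k$ draws in expectation. By \eqref{eq:tail} with $z=L+\ln8$, with probability at least $1-\eps/8$ it makes at most $300(d+L)\ln k=dN/2$ draws. In that case at least $d/2$ of the $d$ selected periods are quiet.

\emph{Rule (C2).} We have
\[
J_2\le2|\cE_1|+\log_2(6200\,k\ln k/\eps)\le1000(d+L)k\ln k~.
\]
Using $(d+L)k=d\nu$ and $\ln^2k\le\nu$, the two lazy players together make at most $18000\,d\nu^2/q$ draws in expectation. This is at most $\alpha dm/4$, because $m\ge10^6\nu^2/\alpha^2$. The expected number of days with heads is also $\alpha dm/4$. Every busy day has heads or contains a draw. By \eqref{eq:tail} with $z=\alpha dm\ge L+\ln8$, with probability at least $1-\eps/8$ there are at most $2\alpha dm$ busy days.

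To obey the rules with certainty, we check before each change of action whether making it and never changing again would give an allowed sequence. If not, we keep the current action until the end. Removing switches preserves both rules, so this check has no effect when the original sequence is allowed. It therefore adds at most $T\cdot\eps/4$ to the expected regret.
\end{proof}

\section{Analysis}\label{sec:analysis}

We now prove the bandit lower bound for the same game.

\begin{proposition}\label{prop:bandit}
If $\alpha_0$ is a sufficiently small absolute constant, then the game of Sec.~\ref{sec:game} has $\Vb\ge\Delta T/2048$.
\end{proposition}

Draw the losses as in Fig.~\ref{fig:losses}. A player with finite worst-case regret obeys the constraint almost surely. After fixing its random bits, we may assume that it is deterministic and obeys the constraint almost surely under this distribution.

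\subsection{Quiet Periods Reveal Little}

Fix a period $P$ in a segment $s$. Let $\Q_{P,0}$ be the probability conditioned on $\theta_s=\varnothing$, and for $i\in[k]$ let $\Q_{P,i}$ be the probability conditioned on $\theta_s=(P,i)$. Let $a_j$ be the action in the first round of day $j$ of $P$. Define the event
\[
B_{P,i}=\{P\text{ is quiet, and }a_j=i\text{ for at most }m/2\text{ days }j\}~.
\]

\begin{lemma}\label{lem:tv}
For every period $P$, we have $\frac1k\sum_{i=1}^k\big|\Q_{P,0}(B_{P,i})-\Q_{P,i}(B_{P,i})\big|\le1/32$.
\end{lemma}

\begin{proof}
Write $g(x)=\Delta\,\ind{\theta_s=(P,x)}$, and let $a_0$ be a dummy action with $g(a_0)=0$. Define
\[
V_j=W_j-g(a_j)\qquad\text{and}\qquad U_j(x)=\gamma_j(x)+g(a_j)-g(x)~.
\]
Then $V_0=0$, and the unclipped loss of $x$ on day $j$ is $\frac12+V_j+U_j(x)$.

We build a transcript that contains everything the player sees. It starts with all losses before $P$. It records $V_j$ once $a_j$ is chosen, and $U_j(x)$ when $x$ is first played on day $j$. It stops when $P$ ends, or when the player chooses an action that would bring the number of switches in $P$ above $N$. In the latter case nothing is recorded for that action. The player's actions up to that point are the same functions of the transcript under all of the measures. In particular, the transcript determines each $B_{P,i}$.

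The losses before $P$ have the same law under all of the measures. Given the earlier entries, each new entry is Gaussian with variance $\sigma^2$. The conditional mean of $V_j$ is $V_{\rho(j)}+g(a_{\rho(j)})-g(a_j)$, and that of $U_j(x)$ is $g(a_j)-g(x)$. We say that these entries \emph{compare} the pairs $(a_{\rho(j)},a_j)$ and $(a_j,x)$, respectively. The conditional means under $\Q_{P,0}$ and $\Q_{P,i}$ differ by $\Delta$ if exactly one member of the pair is $i$, and they agree otherwise. Let $n_i$ count the entries of the former kind. By the chain rule, the relative entropy of the transcript under $\Q_{P,0}$ with respect to $\Q_{P,i}$ is
\[
\mathrm{KL}_i=\frac{\Delta^2}{2\sigma^2}\,\E_{\Q_{P,0}}[n_i]~.
\]

An entry contributes to at most two of the $n_i$, and only if it compares distinct actions. An entry $U_j(x)$ with $x\ne a_j$ is recorded at a switch, so there are at most $N$ of them. If $V_j$ compares distinct actions, then $a_u\ne a_{u-1}$ for some $u$ with $\rho(j)<u\le j$. The transcript contains at most $N+1$ such days $u$, counting $u=1$. By the width bound, each accounts for at most $w$ indices $j$. Therefore
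\[
\sum_in_i\le2\big(N+w(N+1)\big)\le6wN~.
\]
By Pinsker's inequality and Jensen's inequality, the average in the lemma is at most
\[
\sqrt{\frac1{2k}\sum_i\mathrm{KL}_i}~\le~\frac\Delta\sigma\sqrt{\frac{3wN}{2k}}~=~\frac{\sqrt{3/2}}{40}~\le~\frac1{32}~.\qedhere
\]
\end{proof}

The player chooses its quiet periods adaptively. The next statement shows that it still often leaves a planted period quiet and misses the better action.

\begin{corollary}\label{cor:miss}
The average of $\Q_{P,i}(B_{P,i})$ over all periods $P$ and actions $i$ is at least $1/32$.
\end{corollary}

\begin{proof}
By (C1), the average of $\Pr(P\text{ is quiet})$ over the periods is at least $1/4$. Since $\Pr(\theta_s\ne\varnothing)=1/8$, the average of $\Q_{P,0}(P\text{ is quiet})$ is at least $1/8$. At most one action opens more than half of the days of $P$. So when $P$ is quiet, at least $k-1\ge k/2$ of the events $B_{P,i}$ occur. The average of $\Q_{P,0}(B_{P,i})$ is thus at least $1/16$, and Lemma~\ref{lem:tv} completes the proof.
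\end{proof}

\subsection{Regret Lower Bound}\label{sec:regret}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
Let $\pi$ be the benchmark sequence that plays $\chi_s$ in segment $s$, or action $1$ if $\theta_s=\varnothing$. Let $\bar X_t$ be the player's first action on the day that contains round $t$, and put
\[
R'=\sum_{t=1}^T\big(\ell'_t(\bar X_t)-\ell'_t(\pi_t)\big)~.
\]
The walk cancels in $R'$. The noise $\gamma_j$ of a day is independent of that day's first action and of $\pi$, so it contributes zero in expectation. What remains is $\Delta$ times the number of rounds in planted periods with $\bar X_t\ne\pi_t$. If $\theta_s=(P,i)$ and $B_{P,i}$ occurs, then $P$ contains at least $T/(4d)$ such rounds. By Corollary~\ref{cor:miss},
\[
\E[R']~\ge~\frac{\Delta T}{4d}\sum_{P,i}\frac1{16k}\,\Q_{P,i}(B_{P,i})
~\ge~\frac{\Delta T}{4d}\cdot\frac{2dk}{16k}\cdot\frac1{32}~=~\frac{\Delta T}{1024}~.
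\]

By (C2), $X_t\ne\bar X_t$ in at most $\alpha T$ rounds. Hence
\[
R~\ge~R'-\alpha T-2\sum_{t=1}^T\sum_{x\in[k]}|\ell_t(x)-\ell'_t(x)|~.
\]
To bound the clipping error, let $\zeta=W_j+\gamma_j(x)$. By the depth bound, $\zeta$ is a centered Gaussian with variance $\varsigma^2\le2w\sigma^2=1/(32w)$. Since $\Delta\le1/4$,
\[
\E|\ell_t(x)-\ell'_t(x)|~\le~\E\big[|\zeta|\,\ind{|\zeta|>1/4}\big]
~=~\sqrt{2/\pi}\;\varsigma\,e^{-1/(32\varsigma^2)}~\le~e^{-w}~\le~\frac1m~.
\]
As $2k/m\le\alpha$, we obtain $\E[R]\ge(\Delta/1024-2\alpha)T$.

It remains to choose $\alpha_0$. From \eqref{eq:params} we have $k/N\ge1/(600\nu)=\alpha/(600\alpha_0)$ and $w=O(\ln(1/\alpha))$. Therefore, with absolute implied constants,
\[
\frac\Delta\alpha=\frac{\sqrt{k/N}}{320\,w^{3/2}\,\alpha}
=\Omega\left(\frac1{\sqrt{\alpha_0}\,\sqrt\alpha\,\ln^{3/2}(1/\alpha)}\right)
=\Omega\left(\frac1{\sqrt{\alpha_0}}\right),
\]
because $\sqrt\alpha\,\ln^{3/2}(1/\alpha)$ is bounded on $(0,1)$. For a small enough absolute constant $\alpha_0$ we get $2\alpha\le\Delta/2048$.
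\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\nu\le L(L+1)$, the number $m$ is bounded by a polynomial in $L$. So for large enough $C_0$ we have $2dm\le\eps T/2$. Let $T'$ be the largest multiple of $2dm$ that is at most $T$. Then $T'\ge T/2$, and Propositions~\ref{prop:full} and~\ref{prop:bandit} apply at horizon $T'$ if $C_0\ge2C_1$.

Append $T-T'$ unconstrained rounds in which each benchmark sequence repeats its last action. This raises $\Vf$ by at most $\eps T/2$, so $\Vf\le\eps T$. It does not lower $\Vb$, since the new rounds may have zero losses, so $\Vb\ge\Delta T/4096$. Finally, $2\le k\le L/d$ implies $N\le1200(L/d)\ln k$ and $w=O(\ln(L/d))$. Substituting these into $\Delta=\sqrt{k/N}/(320w^{3/2})$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), Theorem~\ref{thm:upper} with $e^{L}=\sqrt T/C$ gives $\Vb=O(T\sqrt{\ln\ln T/\ln T})$. Theorem~\ref{thm:lower} with $d=1$ and $e^{2L}=T/(16C_0)$ gives a game with $\Vf\le4\sqrt{C_0T}$ and
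\[
\Vb=\Omega\left(\frac T{\sqrt{\ln T}\,(\ln\ln T)^{3/2}}\right).
\]
For (ii), apply Theorem~\ref{thm:lower} with $e^{2L}=T/(16C_0\ln T)$ and $d=\lfloor L/2\rfloor$. For large $T$ we have $d\le\ln T$ and $2\le L/d\le4$.
\end{proof}

\section{Extensions and Implications}\label{sec:extensions}

\subsection{A Characterization of Learnability}

The reduction identifies which cost functions permit learning at all.

\begin{theorem}\label{thm:char}
Consider a sequence of games, one for each horizon $T$, with $k$ and $K$ bounded. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Vf=o(T)$;
\item[(ii)] $\Vb=o(T)$;
\item[(iii)] for every $n$ and every $\delta\in(0,1]$, the game is $(n,\delta)$-steerable for all large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Lemma~\ref{lem:steer} with $\lambda=\delta/3$ shows that (i) implies (iii). Given (iii), Lemma~\ref{lem:bandit} with $\delta=n^{-2}$ gives $\limsup_T\Vb/T\le\sqrt{2k\ln K/n}+6/n$ for every $n$.
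\end{proof}

For the fixed-action benchmark, the same argument covers any feedback that depends only on the action and the adversary's choice in the current round. In Fig.~\ref{fig:bandit}, replace EXP4 by any algorithm for the cost-free problem and pass it the signal from round $\tau_j$. If its $n$-round regret is $r(n)$, Lemma~\ref{lem:bandit} holds with first term $Tr(n)/n$. So under (iii), every partial monitoring problem that is learnable without the cost remains learnable with it.

\subsection{Separation with High Probability}

The player of Sec.~\ref{sec:full} offsets positive regret on some runs by negative regret on others. Large gaps do not depend on such cancellation. Take two actions, and divide the rounds into $d=\lceil C\ln^2T\rceil$ days of length $H=T/d$, where $C$ is a large absolute constant. (If $d$ does not divide $T$, pad as before.) The only constraint is that \emph{at least one percent of the days contain no switch}. The \emph{daily benchmark} consists of the sequences that are constant on each day.

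\begin{theorem}\label{thm:hp}
For large $T$, some full-information player always obeys this constraint and, on every loss sequence, has regret $O(\sqrt T\ln^{3/2}T)$ with probability at least $1-1/T$. This holds against the daily benchmark, and hence against the best fixed action. In contrast, $\Vb=\Omega(T)$ for the daily benchmark and $\Vb=\Omega(T/\ln^2T)$ for the fixed-action benchmark.
\end{theorem}

\begin{proof}
\emph{The player.} During a day, the \emph{deficit} of an action is its loss so far that day minus the loss of the other action. Let $s_j(x)\ge0$ be the largest deficit of $x$ on day $j$, and let $s_j=\min_xs_j(x)$. Put $\beta=1/(48\ln T)$ and $h_1=1$. Call day $j$ \emph{rough} if $s_j>h_j$. Set $h_{j+1}=(1+\beta)h_j$ after a rough day, and $h_{j+1}=\max\{1,h_j/(1+\beta)\}$ otherwise. These thresholds depend only on the losses.

Each day is independently \emph{lazy} with probability $1/8$ and \emph{agile} otherwise. On a lazy day, pick a uniform action and keep it until its deficit exceeds $h_j$. If that happens, run Hedge for the rest of the day. On an agile day, run Hedge over the $2H$ sequences with at most one switch. The best of these beats the best action of the day by at least $s_j$.

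\emph{Regret.} Over $t$ rounds with $n$ experts, Hedge with independent draws has regret at most $\sqrt{(t/2)\ln n}+\sqrt{(t/2)\ln(1/\delta)}$ with probability at least $1-\delta$ \citep[Corollary~4.2]{CBL06}. So with probability at least $1-T^{-2}$, all of our runs of Hedge have regret at most some $r=O(\sqrt{H\ln T})$. The total regret is then at most $d(r+1)+\sum_jG_j$, where $G_j=h_j$ on lazy days, $G_j=-h_j$ on rough agile days, and $G_j=0$ otherwise.

Let $S$ be the sum of $h_j$ over the rough days. Matching each decrease of the threshold with the increase that it reverses gives $\sum_jh_j\le3S+d$. Also, $\max_jh_j\le1+\beta S$. Thus
\[
\E\sum_jG_j\le\frac{3S+d}8-\frac{7S}8=\frac d8-\frac S2~.
\]
Put $u=d+S/2$. Since $2\beta d\ge1$, we have $\sum_jh_j^2\le(1+\beta S)(3S+d)\le12\beta u^2$. By Hoeffding's inequality, $\sum_jG_j$ exceeds its mean by $u$ with probability at most $e^{-1/(24\beta)}=T^{-2}$. Outside these events, the regret is at most $d(r+3)=O(\sqrt T\ln^{3/2}T)$.

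\emph{The constraint.} The threshold never exceeds $2H$. So the rough days outnumber the others by at most $\log_{1+\beta}(2H)=O(\ln^2T)$, and for large $C$ at least $d/3$ days are not rough. On each such day, independently with probability at least $1/16$, the player is lazy and picks an action that it never leaves. So at least $d/100$ days have no switch, except with probability $e^{-\Omega(d)}$. The check at the end of the proof of Proposition~\ref{prop:full} enforces the constraint on the remaining runs. For large $T$ the failure probabilities sum to at most $1/T$.

\emph{Bandit feedback, daily benchmark.} Independently for each day, with probability $199/200$ give both actions loss $1$ all day. Otherwise give a uniformly random action loss $0$ and the other loss $1$. Fix a deterministic player that obeys the constraint almost surely. Let $B_j$ be the event, determined by the earlier days, that it would not switch on day $j$ if it saw only ones. A day with no switch satisfies $B_j$ or has a zero-loss action. Hence $\sum_j\Pr(B_j)\ge d/100-d/200=d/200$. Given $B_j$, with probability $1/400$ the unplayed action has loss $0$, and the day adds $H$ to the regret. No day adds a negative amount, so the expected regret is at least $T/80000$.

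\emph{Bandit feedback, fixed actions.} Run a randomized player on losses that all equal $1$. For some day and some action $x$, it avoids $x$ throughout that day with probability at least $1/200$. Change the loss of $x$ on that day to $0$. On the same event the player's observations are unchanged and its regret is $H$. Its regret is never negative, so its expected regret is at least $H/200$.
\end{proof}

\subsection{The Typical Number of Switches}

In the cost-free experts problem, expected regret $O(\sqrt T)$ requires $\Omega(\sqrt T)$ switches in expectation \citep{GVW10}. Our tools show that the corresponding median is $\Theta(\ln T)$.

\begin{theorem}\label{thm:median}
Fix $k\ge2$ and $q\in(0,1/2]$, and let $T$ be large. Some full-information player has expected regret at most $60\sqrt{kT}\ln k$ against the best fixed action and, on every loss sequence, switches $O(q^{-1}\ln k\ln T)$ times with probability at least $1-q-1/T$. Conversely, every player with expected regret at most $T^{0.9}$ on all loss sequences switches $\Omega(\ln T)$ times with probability at least $0.88$ on some loss sequence.
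\end{theorem}

\begin{proof}
Use the lazy player with a single interval and $A_0=12\sqrt{kT}\ln k$. With probability $1-q$ follow it for the whole game, and otherwise follow the agile player. Corollary~\ref{cor:mix} bounds the regret. Lemma~\ref{lem:lazy}(a,b) and \eqref{eq:tail} with $z=\ln T$ bound the number of switches.

For the converse, let $\lambda=1/100$ and $n=\lfloor(\ln T)/100\rfloor$, so that $\lambda^nb\ge T^{0.9}$ for large $T$. Use the artificial losses from the proof of Lemma~\ref{lem:steer}, with a plan that alternates between two actions. Each block has $D_j=b$ with probability at most $3\lambda$. By Markov's inequality, with probability at least $1-12\lambda$ at most $n/4$ blocks have $D_j=b$. Then at least $n/2-1$ pairs of adjacent blocks both contain their planned actions, and this forces at least $n/2-1$ switches.
\end{proof}

\section{Summary}

We determined the worst-case price of bandit feedback over all costs on the player's action sequence. An average regret of $\eps$ under full information can become $\sqrt{k\log K/\log(1/\eps)}$ under bandit feedback and no more, up to powers of $\log\log(1/\eps)$. For a bounded number of fixed actions, the two feedback models have the same learnable games, although a polynomial rate of convergence can become logarithmic. With two actions and polynomially many benchmark sequences, they no longer have the same learnable games. We have not determined the remaining $\log\log(1/\eps)$ factors, or the exact power of $\log T$ when the full-information guarantee must hold with high probability.

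\end{document}
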